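# Horizon-Free Gap-Dependent Regret Bounds for Tabular MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a non-asymptotic, gap-dependent regret bound for stationary episodic MDPs in which the horizon $H$ does not appear, even inside logarithms. If the optimal values are at most $G$, the regret over $K$ episodes is at most
$$\sum_{z\in\mathcal Z_{\rm sub}}\frac{G^2}{\mathrm{gap}(z)}+\frac{G^2|\mathcal Z_{\rm opt}|}{\mathrm{gap}_{\min}}+GS^2A,$$
up to logarithms in $S,A,K,1/\delta$. This improves all three terms of the bound of Simchowitz and Jamieson and keeps their interpolation with the minimax rate. We also show that the middle term is necessary for every algorithm, even when optimal actions are unique and only one state-action pair has a small gap. The main tool is a "charging" rule that decides when the estimates at a pair may be used.

## 1 Introduction

In episodic reinforcement learning, an agent plays $K$ episodes of length $H$ in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. The worst-case regret grows like $\sqrt K$. When suboptimal actions are separated from optimal ones by *gaps*, it can grow like $\log K$.

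Simchowitz and Jamieson [SJ19] proved a finite-time bound of this kind for stationary MDPs, with no diameter or ergodicity assumption. If the total reward of an episode is at most $G\le H$, their bound is, up to logarithms,
$$\sum_{z\in\mathcal Z_{\rm sub}}\frac{HG^2}{\mathrm{gap}(z)}+\frac{HG^2|\mathcal Z_{\rm opt}|}{\mathrm{gap}_{\min}}+H^4SA(S\vee H).\tag{1}$$
Here $\mathcal Z_{\rm opt}$ contains the state-action pairs that are optimal at some stage, and $\mathcal Z_{\rm sub}$ contains the rest. They asked for the optimal dependence on $H$, and whether a different algorithm could avoid the middle term. We address both questions in their stationary setting.

### 1.1 Contributions

We introduce $\mathsf{ChargeVI}$, a form of optimistic value iteration that plays one deterministic Markov policy per episode.

- Its regret satisfies (1) with the factor $H$ removed from the first two terms and with $GS^2A$ as the third. The logarithms are also free of $H$ (Corollary 2.1).
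- The bound interpolates with the minimax rate and is nowhere worse, up to constants, than the main theorem of [SJ19] (Theorem 2.3).
- The quantity $\mathrm{gap}_{\min}$, which may itself shrink with $H$, can be replaced by any threshold at the price of the loss due to smaller gaps (Theorem B.1).
- Every uniformly good algorithm has regret $\Omega(SAG^2\log K/\mathrm{gap}_{\min})$ on a stationary MDP with unique optimal actions and a single pair of small gap (Theorem 2.2).

### 1.2 Related Work

**Gap-dependent bounds.** Dann et al. [DMMZ21] sharpened the clipping argument of [SJ19] and removed $H$ from the first term of (1). In the worst case their return-gap bound keeps the factor $H$ in the second term, and their additive term is polynomial in $H$. Chen et al. [CZZFD25] reached the coefficient $H^2$ in both gap terms for time-inhomogeneous MDPs with $G=H$. Their sums range over state-action-stage triples, which costs another factor $H$ in a stationary MDP, and their additive term is that of (1). The model-free bounds in [ZZX25, ZXZ26] are also polynomial in $H$.

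**The minimum gap.** The lower bound for the middle term in [SJ19] covers a class of optimistic algorithms. Xu, Ma and Du [XMD21] proved one for all algorithms, using states with several optimal actions. For unique optimal actions they removed the term, obtaining $H^5$ times the sum of inverse gaps over triples (see [ZZX25] for a corrected analysis).

**Horizon-free bounds.** Minimax guarantees with no dependence on $H$ were developed in [LWY21, ZJD22, ZZFD26]. The best of these is $\widetilde O(\sqrt{SAK}+S^8A^3)$ for $G=1$ [ZZFD26]. These works use dedicated exploration routines and do not give gap-dependent bounds.

**What is new and what is borrowed.** The charging rule, the resulting gap-dependent bound and the lower bound are new to our knowledge. We adapt the following ideas and prove the versions we need:

- clipping surpluses after a first mistake [SJ19, DMMZ21], with variance-weighted thresholds [CZZFD25];
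- giving unexplored pairs the maximal value [BT02];
- collecting initial samples in proportion to how often a pair can be visited [ZJD22];
- truncating the horizon and covering the monotone sequence of value functions [ZZFD26], whose total variation is also used in [ZLCD24];
- absorbing variances into a quadratic potential, as in quasi-optimism [LO25].

Our lower bound uses the remaining time as a context. Chen [C26] uses this device in a minimax lower bound.

### 1.3 Problem Setting, Notation, and Organization

A stationary MDP has an initial law $p_0$. Each pair $z=(x,a)$ has a transition law $p_z$ and a reward $R(z)\in[0,1]$ with mean $r(z)$. We write $p_zf$ and $\mathbb V_z(f)$ for the mean and variance of $f(x')$ under $x'\sim p_z$. The optimal value functions are $V_h^\star$ and $Q_h^\star$, with $V^\star_{H+1}=0$.

In episode $k$ the learner plays a policy $\pi_k$. It observes the pairs $z_h=(x_h,a_h)$, the rewards, and $x_{H+1}$. With $V_0^\pi$ the expected return from $p_0$, we set
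$$\mathrm{Regret}_K=\sum_{k\le K}(V_0^\star-V_0^{\pi_k}),\qquad T=KH.$$

The learner knows a number $G\in[1,H]$ with $V_1^\star(x)\le G$ for all $x$. The choice $G=H$ is always valid. The symbol $\lesssim$ hides universal constants.

Section 2 states the results and Section 3 explains the method. The appendices contain the proofs.

### 1.4 The Algorithm

$\mathsf{ChargeVI}$ divides all rewards by $G$ and takes a parameter $\delta\in(0,1/2)$. Each pair carries a *charge*, initially $0$. A pair is *open* in an episode if its charge at the start of that episode is below $1$, and *settled* otherwise. Episode $k$ has three steps.

**Step 1: estimate.** Set
$$F_k=\frac{40SAk^3}{\delta},\qquad \iota_k=3\log F_k,\qquad L=\Big\lfloor\frac H{2k}\Big\rfloor,$$
$$\chi_h=\mathbb I\{h\le H-L\},\qquad U_h=\min\Big\{1,\frac{H+1-h}{L+1}\Big\}.$$
Let $n_k(z)$ count the visits to $z$ before episode $k$. For a settled $z$, let $\nu$ be the largest power of two that is at most $n_k(z)$. From the first $\nu$ samples of $z$, form the empirical transition law $\hat p_z$ and the mean $\hat r$ and variance $\hat\sigma^2$ of the empirical reward law.

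**Step 2: plan.** Put $\overline V_{H+1}=0$. For $h=H,\dots,1$ and settled $z$, let
$$\widetilde Q_h(z)=\hat p_z\overline V_{h+1}+\chi_h\Big(\hat r+3\sqrt{\hat v\,\iota_k/\nu}\Big)+\frac{100S\iota_k}{\nu},\qquad \hat v=\hat\sigma^2+\mathrm{Var}_{\hat p_z}(\overline V_{h+1}).$$
Set $\overline Q_h(z)=\min\{U_h,\widetilde Q_h(z)\}$ for settled $z$ and $\overline Q_h(z)=U_h$ for open $z$. Set $\overline V_h(x)=\max_a\overline Q_h(x,a)$.

**Step 3: play and charge.** Play a greedy policy $\pi_k$. For every $h$ with $z_h$ open, add $U_h-\overline V_{h+1}(x_{h+1})\in[0,1]$ to the charge of $z_h$.

## 2 Main Results

**Gaps.** Let $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$ and $\mathrm{gap}(z)=\min_h\mathrm{gap}_h(z)$. Let $\mathrm{gap}_{\min}$ be the smallest positive $\mathrm{gap}_h(z)$; if there is none, the regret is zero. Put $\mathcal Z_{\rm sub}=\{z:\mathrm{gap}(z)>0\}$, and let $\mathcal Z_{\rm opt}$ be its complement. Our logarithmic factors are
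$$\iota=\log\frac{SAK}{\delta},\qquad \Lambda=\min\Big\{\iota,\ \log(eT),\ \log\frac{eHG}{\mathrm{gap}_{\min}}\Big\}.$$

**Corollary 2.1.** *With probability at least $1-\delta$, for all $K\ge1$, $\mathsf{ChargeVI}$ satisfies*
$$\mathrm{Regret}_K\lesssim\sum_{z\in\mathcal Z_{\rm sub}}\frac{G^2}{\mathrm{gap}(z)}\,\iota+\frac{G^2|\mathcal Z_{\rm opt}|}{\mathrm{gap}_{\min}}\,\iota\Lambda+GS^2A\,\iota\Lambda .$$

**Dependence on $H$.** Since $\Lambda\le\iota$, the bound holds uniformly in $H$. For a fixed MDP, $\Lambda$ stays bounded as $K$ grows, so the regret is $O(\log K)$. Taking $\delta=1/(3K)$ gives the same conclusions in expectation.

For $G=H$, the coefficients $H^3$, $H^3$ and $H^4SA(S\vee H)$ of [SJ19] become $H^2$, $H^2\Lambda$ and $HS^2A$. The first matches the lower bound in [SJ19, Proposition 2.2].

### 2.1 No Algorithm Avoids the $\mathrm{gap}_{\min}$ Term

Fix $S,A,H,G$ and $\alpha\in(0,1)$. An algorithm is *$\alpha$-uniformly good* if $\mathbb E[\mathrm{Regret}_K]=O(K^\alpha)$ on every MDP with these parameters. The constant may depend on the MDP, and the algorithm may know $K$.

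**Theorem 2.2.** *Let $S\ge6$ be even, $A\ge2$, $H\ge4SA$, $G\in[1,H]$ and $0<\Delta\le G/(8H^4)$. There is a stationary MDP with total reward at most $G$ such that:*

1. *every state has a unique optimal action at every stage;*
2. *one pair has gap $\Delta=\mathrm{gap}_{\min}$ at every stage, and all positive gaps of other pairs are at least $G/(8H^3)$;*
3. *every $\alpha$-uniformly good algorithm satisfies*
$$\liminf_{K\to\infty}\frac{\mathbb E[\mathrm{Regret}_K]}{\log K}\gtrsim(1-\alpha)\frac{SAG^2}{\mathrm{gap}_{\min}}.$$

In this instance the reciprocals of the pairs' smallest positive gaps sum to at most $2/\Delta$, yet the regret carries a factor $SA\ge|\mathcal Z_{\rm opt}|$. So the middle term of Corollary 2.1 is necessary, and it is sharp up to the factor $\Lambda$.

The theorem is consistent with [XMD21], whose bound counts the special pair once per stage. The factor $|\mathcal Z_{\rm opt}|$ can be exchanged for powers of $H$, but a horizon-free bound must contain it.

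### 2.2 Interpolating with the Minimax Rate

Define the variances
$$\mathtt{Var}_h(z)=\mathrm{Var}[R(z)]+\mathbb V_z(V^\star_{h+1}),\qquad \mathtt{Var}(z)=\max_h\mathtt{Var}_h(z),\qquad \mathtt{Var}_{\max}=\max_z\mathtt{Var}(z),$$
$$\mathtt{Var}_{\rm tot}=\max_{\pi,x,h}\mathbb E^\pi\Big[\sum_{t\ge h}\mathtt{Var}_t(z_t)\,\Big|\,x_h=x\Big].$$
Lemma C.1 shows that $\mathtt{Var}_{\max}\le\mathtt{Var}_{\rm tot}\le3G^2$.

**Theorem 2.3 (Main regret bound).** *Let $\Gamma=\min\{\Lambda\mathtt{Var}_{\rm tot},\,H\mathtt{Var}_{\max}\}$ and $\mathcal Z_{\rm sub}(\epsilon)=\{z\in\mathcal Z_{\rm sub}:\mathrm{gap}(z)<\epsilon\}$. With probability at least $1-\delta$, for all $K\ge1$,*
$$\begin{aligned}\mathrm{Regret}_K\lesssim{}&\min_{\epsilon>0}\Big\{\sqrt{|\mathcal Z_{\rm sub}(\epsilon)|\,\Gamma K\iota}+\sum_{z\in\mathcal Z_{\rm sub}\setminus\mathcal Z_{\rm sub}(\epsilon)}\frac{\mathtt{Var}(z)}{\mathrm{gap}(z)}\,\iota\Big\}\\&+\min\Big\{\sqrt{|\mathcal Z_{\rm opt}|\,\Gamma K\iota},\ \frac{|\mathcal Z_{\rm opt}|\,\Gamma}{\mathrm{gap}_{\min}}\,\iota\Big\}+GS^2A\,\iota\Lambda .\end{aligned}$$

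Corollary 2.1 follows from $\Gamma\le3G^2\Lambda$. With the default input $G=H$, each term is at most a constant times its counterpart in [SJ19, Theorem 2.4]. The worst case of the bound is $G\sqrt{SAK}\,\iota+GS^2A\,\iota^2$.

## 3 Horizon-Free Bounds via Charging

From here until Appendix G, rewards are divided by $G$, so $G=1$. All our bounds scale linearly under this change.

**The truncated problem.** In episode $k$ the planner ignores rewards in the last $L$ stages. The optimal values, gaps and variances of this truncated problem are
$$V_h=V^\star_{h+L},\qquad g_h=\mathrm{gap}_{h+L},\qquad v_h=\mathtt{Var}_{h+L},$$
all taken to be zero when $h+L>H$. For $h\in[H]$ and $z=(x,a)$,
$$V_h(x)=\chi_hr(z)+p_zV_{h+1}+g_h(z),\qquad V_h\le U_h,\qquad 0\le U_h-U_{h+1}\le 2k/H.\tag{2}$$

We call an episode *accurate* if the estimates used in it satisfy the Bernstein inequalities of Definition E.1. We write $\mathbb E_k$ for expectation given the history before episode $k$.

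### 3.1 The Charging Rule

Visit counts range from $1$ to $KH$. Sums of reciprocal counts therefore cost $\log H$, and union bounds over sample sizes also depend on $H$. Charging confines the counts of settled pairs to a range whose endpoints have a ratio independent of $H$.

**Proposition 3.1.** *There are numbers $\mu(z)$, depending only on the MDP, for which the following holds with probability at least $1-\delta/2$. Every episode $k$ is accurate, and every pair settled in episode $k$ satisfies*
$$\mu(z)/F_k\le n_k(z)\le F_k\,\mu(z).$$

The number $\mu(z)$ measures how often $z$ can be revisited within an episode. While $z$ is open, its state has the largest possible optimistic value. If a quick return is possible, the successor states have nearly that value too, and a visit adds only $O(k/\mu(z))$ to the charge in expectation. So $z$ stays open for roughly $\mu(z)/k$ visits or more. The algorithm never estimates $\mu(z)$.

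The charge also bounds the regret caused by open pairs, so they cost only $O(SA)$ in total.

### 3.2 Clipping without the Horizon

Define the loss due to small gaps by
$$m(\epsilon)=\max_{\pi,h_0}\ \mathbb E^\pi\Big[\sum_{h\ge h_0}\mathrm{gap}_h(z_h)\,\mathbb I\Big\{\sum_{t=h_0}^h\mathrm{gap}_t(z_t)<\epsilon\Big\}\Big],$$
where the process starts at stage $h_0$ from $p_0$. Then $m(\epsilon)\le\epsilon$, and $m(\epsilon)=0$ for $\epsilon\le\mathrm{gap}_{\min}$.

Given $\epsilon\in(0,1]$, define a surplus bound for settled pairs and a clipping threshold for all pairs:
$$s_h(z)=8\sqrt{\frac{v_h(z)\iota_k}{\nu}}+\frac{372S\iota_k}{\nu},\qquad \theta_h(z)=\frac1{18}\Big(g_h(z)+\frac\epsilon H+\frac{\epsilon\,v_h(z)}{\mathtt{Var}_{\rm tot}}\Big).$$
The last fraction is zero if $\mathtt{Var}_{\rm tot}=0$. Along episode $k$, put
$$y_h=\begin{cases}U_h-\overline V_{h+1}(x_{h+1})&z_h\text{ open},\\ \min\{1,(s_h(z_h)-\theta_h(z_h))^+\}&z_h\text{ settled},\end{cases}\qquad Y_k=\min\Big\{1,\sum_{h=1}^Hy_h\Big\}.$$

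**Proposition 3.2.** *In every accurate episode $k$,*
$$V_0^\star-V_0^{\pi_k}\le2m(\epsilon)+20\,\mathbb E_k[Y_k]+73S/k.$$

The cap in $Y_k$ ensures that an episode costs at most $1$, however much the counts grow during it. Summing the $Y_k$ over the ranges in Proposition 3.1 gives Theorem 2.3.

## 4 Conclusion

Gap-dependent regret in stationary MDPs can be bounded in terms of the scale of the values, with no dependence on the episode length. Any such bound must pay for the optimal pairs through $\mathrm{gap}_{\min}$.

We do not know whether the factor $\Lambda$ in that term is necessary, and we do not claim that the additive term $S^2A$ is optimal. The refinements of [DMMZ21] and [XMD21] can be smaller than our bound on particular instances. Combining them with charging is left open.

## A Notation and Organization

Part I derives the regret bounds from Propositions 3.1 and 3.2, proves three technical lemmas, and proves Proposition 3.2. Part II bounds the surpluses of the algorithm and proves Proposition 3.1. The only results of Part I that it uses are the technical lemmas. Part III proves the lower bound.

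Within a fixed episode we write $D_h=\overline V_h-V_h$, which takes values in $[-1,1]$. We write $W_t$ for the optimal value function with $t$ steps left, so $W_0=0$ and $W_t=V^\star_{H+1-t}$ for $t\le H$.

# Part I. Precise Results and Analysis

## B Precise Statement and Proof of the Regret Bounds

**Theorem B.1.** *Put $\Lambda_\epsilon=\min\{\iota,\log(eHG/\epsilon)\}$ and $\Gamma_\epsilon=\min\{\Lambda_\epsilon\mathtt{Var}_{\rm tot},H\mathtt{Var}_{\max}\}$. With probability at least $1-\delta$, for all $K\ge1$ and $\epsilon\in(0,G]$,*
$$\mathrm{Regret}_K\lesssim Km(\epsilon)+\iota\sum_z\min\Big\{\frac{\mathtt{Var}(z)}{\mathrm{gap}(z)},\frac{\Gamma_\epsilon}{\epsilon}\Big\}+GS^2A\,\iota\Lambda_\epsilon.\tag{3}$$
*The first entry of the minimum is $+\infty$ when $\mathrm{gap}(z)=0$.*

For example, let $G=1$. Suppose that every policy, from every starting stage, meets a gap in $(0,\epsilon)$ with probability $O(\epsilon^\gamma)$. Then $m(\epsilon)=O(\epsilon^{1+\gamma})$, and the regret grows as $\widetilde O(K^{1/(2+\gamma)})$ for any $H$ and $\mathrm{gap}_{\min}$.

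### B.1 Proof of Theorem 2.3

Fix $\epsilon'>0$, and let $\mathcal Z'$ be either $\mathcal Z_{\rm sub}(\epsilon')$ or $\mathcal Z_{\rm sub}(\epsilon')\cup\mathcal Z_{\rm opt}$. Put $\lambda=\sqrt{|\mathcal Z'|\Gamma\iota/K}$. If $\lambda>1$, the regret is at most $K\le K\lambda$, which suffices.

Otherwise apply (3) with $\epsilon=\max\{\mathrm{gap}_{\min},1/K,\lambda\}$. Then $\Lambda_\epsilon\le\Lambda$, $\Gamma_\epsilon\le\Gamma$ and $Km(\epsilon)\le1+K\lambda$. The pairs of $\mathcal Z'$ contribute at most $|\mathcal Z'|\Gamma\iota/\epsilon\le K\lambda$. Any other pair contributes at most $\iota\mathtt{Var}(z)/\mathrm{gap}(z)$ if it is in $\mathcal Z_{\rm sub}$, and at most $\iota\Gamma/\mathrm{gap}_{\min}$ otherwise. Minimize over $\epsilon'$ and the two choices of $\mathcal Z'$. ∎

### B.2 Proof of Theorem B.1

For each $K$, fix a deterministic $\epsilon$ that minimizes the right side of (3) to within a factor $2$. It suffices to prove (3) for this $\epsilon$.

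Since $Y_k\in[0,1]$, we have $\mathbb E_ke^{-Y_k}\le e^{-\mathbb E_k[Y_k]/2}$. By Markov's inequality, with probability at least $1-\delta/(4K^2)$,
$$\sum_{k\le K}\mathbb E_k[Y_k]\le2\sum_{k\le K}Y_k+2\log(4K^2/\delta).$$
Take a union bound over $K$ and intersect with the event of Proposition 3.1. The total failure probability is at most $\delta$. On the resulting event, Proposition 3.2 gives
$$\mathrm{Regret}_K\lesssim Km(\epsilon)+S\iota+\sum_{k\le K}Y_k.$$
We bound the last sum in three parts, using the subadditivity of $u\mapsto\min\{1,u\}$.

**Open pairs.** Before its last open episode, a pair has received total charge less than $1$. That last episode contributes at most $1$, because of the cap. So open pairs contribute at most $2SA$.

**Doubling episodes.** Call episode $k$ *doubling* if some settled $z$ has $n_{k+1}(z)>2n_k(z)$. By Proposition 3.1, there are at most $SA(2\log_2F_K+1)\lesssim SA\iota$ such episodes. Each contributes at most $1$.

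**Settled pairs in other episodes.** Suppose the $i$-th visit to $z$ occurs at stage $h$ of a non-doubling episode $k$ in which $z$ is settled. Then $n_k(z)<i\le2n_k(z)$. Hence $\nu\ge i/4$, and $i$ belongs to
$$I_z=\mathbb N\cap\big(\mu(z)/F_K,\ 2F_K\mu(z)\big].$$
With $\theta_0=\epsilon/(36H)$, we have $y_h\le y'+y''$, where
$$y'=\min\Big\{1,\Big(\frac{1488S\iota_K}{i}-\theta_0\Big)^+\Big\},$$
$$y''=\min\Big\{1,\Big(16\sqrt{\frac{v_h(z)\iota_K}{i}}-\frac{g_h(z)}{18}-\frac{\epsilon v_h(z)}{18\mathtt{Var}_{\rm tot}}-\theta_0\Big)^+\Big\}.$$

For $c\ge0$ and $\theta\in(0,1]$, we use two elementary estimates:
$$\sum_{i\ge1}\big(\sqrt{c/i}-\theta\big)^+\le\int_0^{c/\theta^2}\sqrt{c/u}\,du=\frac{2c}\theta,\tag{4}$$
$$\sum_{i\in I_z}\min\{1,(c/i-\theta)^+\}\lesssim c\min\{\iota,\log(e/\theta)\}.\tag{5}$$
The two bounds in (5) follow from $\sum_{i\in I_z}1/i\le1+\log(2F_K^2)$ and from $\int_0^{c/\theta}\min\{1,c/u\}\,du=c\log(e/\theta)$.

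By (5), the terms $y'$ of one pair sum to $O(S\iota\Lambda_\epsilon)$. The term $y''$ vanishes when $v_h(z)=0$, and in particular when $h>H-L$. Otherwise it has three upper bounds.

- It is at most $\big(16\sqrt{\mathtt{Var}(z)\iota_K/i}-\mathrm{gap}(z)/18\big)^+$. By (4), this sums to $O(\iota\mathtt{Var}(z)/\mathrm{gap}(z))$.
- It is at most $\big(16\sqrt{\mathtt{Var}_{\max}\iota_K/i}-\theta_0\big)^+$. By (4), this sums to $O(\iota H\mathtt{Var}_{\max}/\epsilon)$.
- Maximizing over the value of $v_h(z)$, it is at most $\min\{1,(1152\,\mathtt{Var}_{\rm tot}\iota_K/(\epsilon i)-\theta_0)^+\}$. By (5), this sums to $O(\iota\Lambda_\epsilon\mathtt{Var}_{\rm tot}/\epsilon)$.

Taking the best of the three for each pair and summing over pairs proves (3). ∎

## C Technical Lemmas

**Lemma C.1.** *When $G=1$, $\mathtt{Var}_{\max}\le\mathtt{Var}_{\rm tot}\le3$.*

*Proof.* The first inequality is immediate. Since $\mathrm{Var}[R(z)]\le r(z)$, the reward variances have expected sum at most $1$. For $z=(x,a)$ we have $0\le p_zV^\star_{t+1}\le V^\star_t(x)\le1$, so
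$$\mathbb V_z(V^\star_{t+1})\le\big[p_z(V^\star_{t+1})^2-V^\star_t(x)^2\big]+2\big[V_t^\star(x)-p_zV^\star_{t+1}\big].$$
In expectation, the two terms telescope to at most $0$ and $2$. ∎

**Lemma C.2 (Truncation and covering).** *Fix $k\ge1$ and $L=\lfloor H/(2k)\rfloor$.*

*(a) $\|V_1^\star-V^\star_{1+L}\|_\infty\le S/k$.*

*(b) There are deterministic functions $\widetilde W_0,\dots,\widetilde W_H$ with values in $[0,1]$, at most $Sk+1$ of them distinct, with the following property. Put $e_h(z)=\mathbb V_z(W_{H-L-h}-\widetilde W_{H-L-h})$ for $h\le H-L$, and $e_h=0$ otherwise. Then, under any policy and from any state and stage $h_0$,*
$$\mathbb E\sum_{h\ge h_0}e_h(z_h)\le6S/k.$$

*Proof.* Let $d_t=\|W_t-W_{t-1}\|_\infty$. The Bellman operator is nonexpansive, so $d_t$ is nonincreasing. Rewards are nonnegative, so $W_t$ is nondecreasing in $t$, and
$$\sum_{t\le H}d_t\le\sum_xW_H(x)\le S.$$
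Thus $d_t\le S/t$ for $t\le H$. This gives $\|W_H-W_{H-L}\|_\infty\le 2SL/H\le S/k$, which is (a).

For (b), the level sets of $t\mapsto\lfloor k\sum_xW_t(x)\rfloor$ divide $\{0,\dots,H\}$ into at most $Sk+1$ intervals. Let $t'$ be the largest element of the interval containing $t$, and set $\widetilde W_t=W_{t'}$. Then $f_t=1/k+W_t-\widetilde W_t$ takes values in $[0,1/k]$.

Suppose $z=(x,a)$ is played at stage $h$, with $t=H-L-h+1\ge1$ rewarded steps left. Then
$$e_h(z)=\mathbb V_z(f_{t-1})=\big[p_zf_{t-1}^2-f_t(x)^2\big]+\big[f_t(x)^2-(p_zf_{t-1})^2\big].$$
The first bracket telescopes in expectation to at most $1/k^2$. For at most $Sk$ values of $t$, the indices $t-1$ and $t$ lie in different intervals, and there we bound the second bracket by $1/k^2$.

For all other $t$, the second bracket is at most $(2/k)(f_t(x)-p_zf_{t-1})^+$, and
$$f_t(x)-p_zf_{t-1}=\big[W_t(x)-r(z)-p_zW_{t-1}\big]+\big[r(z)+p_zW_{t'}-W_{t'}(x)\big].$$
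Here the first term is a gap, and gaps have expected sum at most $1$. The second is at most $d_{t'+1}\le d_t$. The total is at most $1/k^2+S/k+2(1+S)/k\le6S/k$. ∎

**Lemma C.3 (Absorbing the variance).** *Let $\phi(u)=u+u^2/4$. Suppose that $d\in[-1,1]$, that $f$ takes values in $[-1,1]$, and that $s,g\ge0$. If $d\le p_zf+\mathbb V_z(f)/6+s-g$, then*
$$\phi(d)\le p_z\phi(f)+\tfrac32s-\tfrac12g.$$

*Proof.* By the mean value theorem, $\phi(d)-\phi(p_zf)=c\,(d-p_zf)$ for some $c\in[1/2,3/2]$. This is at most $\mathbb V_z(f)/4+\frac32s-\frac12g$. Finally, $\phi(p_zf)+\mathbb V_z(f)/4=p_z\phi(f)$. ∎

We also use that, on $[-1,1]$, the function $\phi$ is increasing and $u\le\phi(u)\le5/4$.

## D Proof of the Clipping Bound (Proposition 3.2)

Fix an accurate episode and write $\mathbb E$ for $\mathbb E_k$. Let $\mathcal H_h$ be the history up to and including $x_h$; it determines $z_h$. Abbreviate $g_h(z_h),\theta_h(z_h),e_h(z_h)$ to $g_h,\theta_h,e_h$, and put $\rho=\mathbb E\sum_hg_h$. By (2) and Lemma C.2(a),
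$$V_0^\star-V_0^{\pi_k}\le\rho+S/k.\tag{6}$$

**One step.** Define the surplus
$$E_h=\overline Q_h(z_h)-\chi_hr(z_h)-p_{z_h}\overline V_{h+1}\le1.$$
If $z_h$ is open, then $E_h\le\mathbb E[y_h\mid\mathcal H_h]$. If it is settled, Lemma E.2(b) gives
$$E_h\le\min\{1,s_h(z_h)\}+\tfrac16\mathbb V_{z_h}(D_{h+1})+e_h\le y_h+\theta_h+\tfrac16\mathbb V_{z_h}(D_{h+1})+e_h.$$
The policy is greedy, so (2) gives $D_h(x_h)=p_{z_h}D_{h+1}+E_h-g_h$. In both cases Lemma C.3 yields
$$g_h\le2\big[p_{z_h}\phi(D_{h+1})-\phi(D_h(x_h))\big]+3\big(\mathbb E[y_h\mid\mathcal H_h]+\theta_h+e_h\big).\tag{7}$$

**Two stopping times.** Let $B$ be the first $h\le H$ with $\sum_{t\le h}g_t\ge\epsilon$. Let $\tau$ be the first $h\in[B,H]$ with $\sum_{B\le t<h}y_t\ge1$. Each equals $H+1$ if no such $h$ exists. Both are stopping times for $(\mathcal H_h)$. Since $y_h\in[0,1]$,
$$\sum_{B\le h<\tau}y_h\le2Y_k,\qquad \mathbb I\{\tau\le H\}\le Y_k.$$

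The stages before $B$ contribute at most $m(\epsilon)$ to $\rho$. The stages from $\tau$ onward contribute at most $\mathbb E V_\tau(x_\tau)\le\mathbb P(\tau\le H)\le\mathbb EY_k$.

For the stages in between, sum (7) and take expectations. The bracket telescopes to $\phi(D_\tau(x_\tau))-\phi(D_B(x_B))$. We have $\phi(D_\tau(x_\tau))\le\frac54\mathbb I\{\tau\le H\}$, and Lemma E.3 gives $\phi(D_B(x_B))\ge-9S/k$. Using Lemma C.2(b) for the terms $e_h$, we obtain
$$\rho\le m(\epsilon)+10\,\mathbb EY_k+3\,\mathbb E\sum_{h\ge B}\theta_h+36S/k.$$

**The thresholds.** Markov's inequality gives $\epsilon\,\mathbb P(B\le H)\le\rho$. Given $\mathcal H_B$, the expected sum of $v_h(z_h)$ over $h\ge B$ is at most $\mathtt{Var}_{\rm tot}$. Therefore
$$3\,\mathbb E\sum_{h\ge B}\theta_h\le\tfrac16\big(\rho+2\epsilon\,\mathbb P(B\le H)\big)\le\rho/2.$$
So $\rho\le2m(\epsilon)+20\,\mathbb EY_k+72S/k$, and (6) completes the proof. ∎

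# Part II. $\mathsf{ChargeVI}$ and Its Surpluses

## E Surplus Bounds and Near-Optimism

**Definition E.1.** For a sample $(R,x')$ from $z$, the *test variables* of episode $k$ are $R$, $(R-r(z))^2$, the indicators $\mathbb I\{x'=y\}$, and the values $\widetilde W_t(x')$ from Lemma C.2. They lie in $[0,1]$, and there are at most $Sk+S+3\le F_k$ of them.

Episode $k$ is *accurate* if, for each settled $z$ and each test variable $X$, the average $\hat X$ over the first $\nu$ samples satisfies
$$|\hat X-\mathbb EX|\le\sqrt{2\mathrm{Var}[X]\,\iota_k/\nu}+\iota_k/\nu.\tag{8}$$
Accuracy is determined before the episode begins.

**Lemma E.2.** *Let $z$ be settled in an accurate episode, and put $\beta=S\iota_k/\nu$.*

*(a) For every $f$ with values in $[-1,1]$,*
$$|(\hat p_z-p_z)f|\le\sqrt{2\beta\,\mathbb V_z(f)}+2\beta\le\mathbb V_z(f)/6+5\beta.$$

*(b) For every $h$, with $w=\mathbb V_z(D_{h+1})$,*
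$$-w/6-e_h(z)\le\widetilde Q_h(z)-\chi_hr(z)-p_z\overline V_{h+1}\le s_h(z)+w/6+e_h(z).$$

*Proof.* Put $\eta=\iota_k/\nu\le\beta$, and drop $z$ and the stage indices.

For (a), write $(\hat p-p)f=\sum_y(\hat p(y)-p(y))(f(y)-pf)$. Apply (8) to the indicators and use the Cauchy–Schwarz inequality.

For (b), suppose first that $h>H-L$. Then $D_{h+1}=\overline V_{h+1}$, and the middle expression equals $(\hat p-p)D+100\beta$. The claim follows from (a).

Now let $h\le H-L$. The middle expression is $\xi+b$, where $b=3\sqrt{\eta\hat v}+100\beta$ and
$$\xi=(\hat r-r)+(\hat p-p)\widetilde W+(\hat p-p)(V-\widetilde W)+(\hat p-p)D.$$
Here $\widetilde W=\widetilde W_{H-L-h}$, so $\sqrt{\mathbb V(\widetilde W)}\le\sqrt{\mathbb V(V)}+\sqrt e$. Apply (8) to the first two terms and (a) to the last two:
$$|\xi|\le2\sqrt{\eta v}+2\sqrt{2\beta e}+\sqrt{2\beta w}+6\beta\le2\sqrt{\eta v}+\sqrt{2\beta w}+e+8\beta.\tag{9}$$

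Next we compare variances. Let $\sigma^2=\mathrm{Var}[R]$ and $v'=\sigma^2+\mathbb V(\overline V)$. Then $|\sqrt{v'}-\sqrt v|\le\sqrt w$. Since $\mathrm{Var}[X]\le\mathbb EX$, (8) implies $|\hat X-\mathbb EX|\le\mathbb EX/2+2\eta$. It also implies $|\hat r-r|\le\min\{1,\sqrt{\eta/2}+\eta\}\le2\sqrt\eta$.

A variance is at most the second moment about any point. Centering at the true means for the first inequality below, and at the empirical mean for the second, gives
$$\hat v\le\tfrac32v'+4\beta,\qquad \mathbb V(\overline V)\le2\mathrm{Var}_{\hat p}(\overline V)+4\beta.$$
For the rewards,
$$\sigma^2\le2\hat\sigma^2+2(\hat r-r)^2+4\eta\le2\hat\sigma^2+12\eta.$$
Hence $v'\le2\hat v+16\beta$.

Substitute these bounds into (9) and into $b$, and use $4\sqrt{\beta w}\le w/20+80\beta$:
$$|\xi|\le3\sqrt{\eta\hat v}+4\sqrt{\beta w}+e+16\beta\le b+w/20+e,$$
$$b\le4\sqrt{\eta v}+4\sqrt{\beta w}+106\beta\le4\sqrt{\eta v}+w/20+186\beta.$$
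Thus $-w/20-e\le\xi+b\le8\sqrt{\eta v}+372\beta+3w/20+e$. ∎

**Lemma E.3 (Near-optimism).** *In an accurate episode $k$, $D_h(x)\ge-9S/k$ for all $x$ and $h$.*

*Proof.* Let $z=(x,a)$ satisfy $g_h(z)=0$. If $\overline Q_h(z)=U_h$, then $D_h(x)\ge0$ by (2), so $\phi(-D_h(x))\le0$. Otherwise $\overline Q_h(z)=\widetilde Q_h(z)$, and Lemma E.2(b) gives
$$-D_h(x)\le p_z(-D_{h+1})+\mathbb V_z(D_{h+1})/6+e_h(z).$$
By Lemma C.3, in both cases
$$\phi(-D_h(x))\le\max\{0,\ p_z\phi(-D_{h+1})+\tfrac32e_h(z)\}.$$
Backward induction along an optimal policy of the truncated problem, together with Lemma C.2(b), gives
$$-D_h(x)\le\phi(-D_h(x))\le\tfrac32\,\mathbb E\sum_{t\ge h}e_t(z_t)\le9S/k.\qquad∎$$

## F Analysis of the Charging Rule (Proposition 3.1)

For $z=(x,a)$, run the dynamics without a time limit, starting by playing $z$. Let $\zeta\ge1$ be the number of steps until the state is next $x$. Let $\ell(z)$ be the minimum of $\mathbb E\min\{\zeta,H\}$ over all policies, including history-dependent ones. Define $\mu(z)=H/\ell(z)$.

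**Lemma F.1.** *Under any policy, the expected number of visits to $z$ in one episode is at most $2\mu(z)$.*

*Proof.* Extend the episode past stage $H$ arbitrarily. To a visit at stage $h\le H$ with return time $\zeta$, assign the stages $h,\dots,h+\min\{\zeta,H\}-1$. These sets are disjoint subsets of $[2H]$. Each has conditional expected size at least $\ell(z)$. ∎

**Lemma F.2.** *If $z$ is open in an accurate episode $k$, then $U_h-p_z\overline V_{h+1}\le3k/\mu(z)$ for every $h$.*

*Proof.* Let $u_t=U_t-\overline V_t$, which takes values in $[0,1]$. For any pair $z'=(y,a')$ we have $u_t(y)\le U_t-\overline Q_t(z')$. The right side is either zero or, by (2), at most $2k/H+\hat p_{z'}u_{t+1}-100S\iota_k/\nu$. Using Lemma E.2(a) in the second case, we get in both cases
$$u_t(y)\le p_{z'}u_{t+1}+\mathbb V_{z'}(u_{t+1})/6+2k/H.$$
By Lemma C.3,
$$\phi(u_t(y))\le p_{z'}\phi(u_{t+1})+3k/H\qquad\text{for every action }a'.\tag{10}$$

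Since $z=(x,a)$ is open, $u_t(x)=0$ for all $t$. Also $u_{H+1}=0$. Consider playing $z$ at stage $h$ and then following a policy that attains $\ell(z)$. Iterate (10) from stage $h+1$ to stage $\min\{h+\zeta,H+1\}$, where $u$ vanishes. This takes at most $\min\{\zeta,H\}-1$ steps, so
$$p_zu_{h+1}\le p_z\phi(u_{h+1})\le\frac{3k}H(\ell(z)-1).$$
Adding $U_h-U_{h+1}\le2k/H$ proves the lemma. ∎

*Proof of Proposition 3.1.* Draw an i.i.d. sequence of samples for each pair in advance, and let the $i$-th visit reveal the $i$-th sample. For each $k$ and $z$, consider three bad events.

1. The first $\lfloor\mu(z)/F_k\rfloor$ visits to $z$ receive total charge at least $1$, counting only visits in accurate episodes before $k$. By Lemma F.2, each counted visit has conditional expected charge at most $3k/\mu(z)$. By Markov's inequality, this event has probability at most $3k/F_k$.
2. The count satisfies $n_k(z)>F_k\mu(z)$. By Lemma F.1, this has probability at most $2k/F_k$.
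3. Inequality (8) fails for a test variable of episode $k$ and some power of two $\nu\in[\mu(z)/(2F_k),F_k\mu(z)]$. This range is deterministic and contains at most $2\log_2F_k+2\le F_k$ powers of two. By Bernstein's inequality, the probability is at most $2F_k^2e^{-\iota_k}=2/F_k$.

These probabilities sum to at most $\sum_k7SAk/F_k\le\delta/2$.

Suppose that no bad event occurs and, inductively, that all episodes before $k$ are accurate. A pair settled in episode $k$ has charge at least $1$. Since the first event does not occur, $n_k(z)>\mu(z)/F_k$. Since the second does not occur, $n_k(z)\le F_k\mu(z)$. Its sample size $\nu$ therefore lies in the range of the third event, and episode $k$ is accurate. ∎

# Part III. Lower Bound

## G Proof of Theorem 2.2

We construct an MDP with rewards in $[0,1]$ and minimum gap $\epsilon=\Delta H/G\le1/(8H^3)$. At the end we multiply all rewards by $G/H$.

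The slightly suboptimal action leads to about $SA$ "projects". Each project is the best one for some amount of remaining time, so each must be tested separately.

### G.1 Construction

Write $S=2J+4$ and $N=J(A-1)$. Then $SA/12\le N\le H/8$. The states are $w,o,\top,\bot$ and two chains of states $(c,j)$, with $c\in\{1,2\}$ and $j\in[J]$. Episodes start at $w$, and rewards are deterministic. Put $\kappa=1/(2H^2)$ and $c_0=\lceil H/2\rceil+1/4$.

- At $w$, every action moves to $o$ with probability $1/H$ and otherwise stays. Action $1$ pays $3/4$, and the others pay $0$.
- The states $\top$ and $\bot$ are absorbing. Action $1$ pays $1$ at $\top$ and $1/2$ at $\bot$. The others pay $0$.
- At $o$, action $1$ pays $3/4$ and moves to $(1,1)$. Action $2$ pays $3/4-\epsilon$ and moves to $(2,1)$. The others pay $0$ and move to $(1,1)$.
- At $(c,j)$ with $j<J$, action $A$ pays $3/4$ and moves to $(c,j+1)$. At $(c,J)$, it pays $0$ and moves to $\bot$.
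- At $(c,j)$, an action $a<A$ starts *project* $i=(j-1)(A-1)+a$, and we write $j(i)=j$. It moves to $\top$ with probability $1/2+2\kappa i$ and otherwise to $\bot$. It pays $3/4+b_i$, where
$$b_i=\tfrac18+\kappa i\big(j(i)-c_0-i/2\big).$$

Since $|b_i-1/8|\le\kappa NH\le1/16$, all rewards lie in $[0,1]$.

### G.2 The Gaps

Suppose the process is at $(c,j)$ with $t$ steps left, and put $s=t+j-1$. A project $i$ can still be started exactly when $j\le j(i)\le s$. After it starts, $s-j(i)$ steps remain, with optimal mean reward $3/4+\kappa i$ per step. Its value is therefore $3t/4+f_s(i)$, where
$$f_s(i)=b_i+\kappa i(s-j(i))=\tfrac18+\kappa i(s-c_0-i/2)\ge\tfrac1{16}.$$
Starting no project earns at most $3t/4$. For $i\ne i'$,
$$f_s(i)-f_s(i')=\frac\kappa2(i-i')(2s-2c_0-i-i').\tag{11}$$
Because $2c_0$ is a half-integer, this has absolute value at least $\kappa/4=1/(8H^2)$. So at each chain state and stage, the $Q^\star$-values of any two actions differ by at least $1/(8H^2)$.

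The two chains are identical, so $(o,2)$ has gap $\epsilon$ at every stage. At $w,o,\top,\bot$, action $1$ is optimal, and all remaining actions have gap at least $1/2$. After rescaling, this proves claims 1 and 2.

Put $s_i=\lceil H/2\rceil+i$ and $h_i=H-s_i\ge2$. A process at $o$ at stage $h_i$ enters a chain with $s=s_i$. For this $s$, (11) equals $\frac\kappa2(i-i')(i-i'-\frac12)>0$, so project $i$ is optimal. The probability $q_i=\mathbb P(x_{h_i}=o)$ is positive and does not depend on the policy.

### G.3 Change of Measure

Call this MDP $\mathcal M$. Form $\mathcal M_i$ by raising the probability that project $i$ *on chain $2$* moves to $\top$ by $8\epsilon/H$. Since $s_i-j(i)\ge H/2$, its value at $s=s_i$ rises by at least $2\epsilon$. In $\mathcal M_i$, every action other than $2$ thus has gap at least $\epsilon$ at state $o$ and stage $h_i$.

Both transition probabilities lie in $[1/2,3/4]$. The divergence of one sample is therefore at most $\frac{16}3(8\epsilon/H)^2\le342\epsilon^2/H^2$.

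Let $X$ count the episodes with $x_{h_i}=o$. It has law $\mathrm{Bin}(K,q_i)$ in both MDPs. Let $X_2$ count those in which action $2$ is then played, and let $\mathcal E=\{X_2\ge q_iK/4\}$. Expected regret equals the expected sum of the gaps played. Uniform goodness and Markov's inequality therefore give
$$\mathbb P_{\mathcal M}(\mathcal E)=O(K^{\alpha-1}),$$
$$\mathbb P_{\mathcal M_i}(\mathcal E^c)\le\mathbb P(X<q_iK/2)+\mathbb P_{\mathcal M_i}(X-X_2\ge q_iK/4)=O(K^{\alpha-1}).$$

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Let $N_i$ count the starts of project $i$ on chain $2$. By the chain rule, the divergence between the laws of the interaction under $\mathcal M$ and $\mathcal M_i$ is at most $342\epsilon^2\,\mathbb E_{\mathcal M}[N_i]/H^2$. Hence
$$\mathbb E_{\mathcal M}[N_i]\ge\frac{H^2}{342\epsilon^2}\big((1-\alpha)\log K-O(1)\big).$$

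An episode starts at most one project, and reaching chain $2$ requires playing $(o,2)$. So $\mathbb E_{\mathcal M}[\mathrm{Regret}_K]\ge\epsilon\sum_{i\le N}\mathbb E_{\mathcal M}[N_i]$, and
$$\liminf_{K\to\infty}\frac{\mathbb E_{\mathcal M}[\mathrm{Regret}_K]}{\log K}\ge\frac{(1-\alpha)NH^2}{342\,\epsilon}.$$

Finally, multiply all rewards by $G/H$. The total reward in $\mathcal M$ and in every $\mathcal M_i$ is then at most $G$, and the right side becomes $(1-\alpha)NG^2/(342\Delta)$. Since $N\ge SA/12$, claim 3 follows. ∎
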